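# Tight Bounds and Algorithm for Learning with Drifting Distributions and Unknown Discrepancies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mohri and Muñoz Medina weight $T$ rounds of drifting data by their discrepancies to the test distribution. For a target close to the hypothesis set, they propose to estimate these discrepancies from $n\gg T$ unlabeled points per round. We determine how far this requirement can be lowered. For every hypothesis set of finite VC-dimension at least two, the number of unlabeled points per round needed to match their guarantee within a large constant factor is
$$\sqrt T\,e^{-\Theta(\sqrt{\log T})}.$$
This follows from upper and lower bounds on the minimax error for every $n$, every approximation error and every profile of discrepancies. The bounds agree up to constants when $\log|H|$ is of the order of the VC-dimension, and up to one logarithm in general. The upper bound is attained by a new algorithm that estimates no discrepancy. Finally, we show that $n=\Omega(T)$ is necessary if one assumes only the inequality between discrepancies on which the original argument rests.

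## 1 Introduction

When the distribution of the data changes over time, a learner must decide which past observations are still relevant. These need not be the most recent ones. Seasons return, markets revisit earlier regimes, and the present may resemble a small and scattered part of the past.

The classical analyses of drift bound the $L_1$ distance between consecutive distributions [3, 4, 14]. Mohri and Muñoz Medina [17] replaced this distance with the discrepancy [15] and gave guarantees for arbitrary sequences of distributions. Their algorithm weights each round by its discrepancy to the test distribution, which is unknown in practice. They observe [17, Section 6] that the discrepancy between input marginals can be used when the labeling function is in the hypothesis set or close to it, and they estimate it from $n\gg T$ unlabeled points in each round.

Later work has either estimated discrepancies from batches [2] or relied on the order of the rounds. In particular, Mazzetto and Upfal [16] compete with the best window of recent rounds using no additional data. For unordered sources, Hanneke and Kpotufe [8] showed that many noisy sources can hide a few good ones, so that adaptation fails without a ranking; see [6, 9] for recent lower bounds. Konstantinov et al. [12] filter labeled batches by empirical discrepancy when most batches are clean. For a single source, Amortila, Cao and Krishnamurthy [1] showed that covariate shift amplifies the approximation error of least squares, and they removed this amplification when the approximation holds in the supremum norm. To our knowledge, the number of unlabeled points needed in the scenario of [17] has not been determined.

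This paper gives the full trade-off. Suppose that one hypothesis has error at most $\eta$ in every round, and that $k$ unidentified rounds have zero discrepancy to the test distribution. For a hypothesis set of dimension $d$, the minimax error is of order
$$\frac dk+\min_{0\le j\le n}\max\left\{\eta\Big(\frac Tk\Big)^{\frac1{j+1}},\ \Big(\frac{d}{k\binom nj}\Big)^{\frac1{j+1}}\right\},$$
truncated at one. With no unlabeled data, $\eta$ is amplified by $T/k$. Unlabeled data allow the learner to take a root of this factor, at a statistical cost that grows with the order of the root.

We prove the lower bound in Section 3 and give the matching algorithm in Section 4. In Section 5 we derive the sample size announced in the abstract. We also show there that, compared with the best learner that knows the discrepancies, the worst-case loss is a factor $\Theta(1+(T/(dn))^{1/3})$ for $n\ge1$. Section 6 shows that the argument of [17] cannot yield these improvements.

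## 2 Preliminaries

In this section, we describe the learning scenario and the quantities that appear in our bounds.

Let $H$ be a set of functions from $\mathcal X$ to $\{-1,+1\}$, with VC-dimension $d$, $2\le d<\infty$. We make the usual measurability assumptions. For a distribution $D$ on $\mathcal X\times\{-1,+1\}$, let $\mathcal L_D(h)=\Pr_D[h(x)\ne y]$ and $\mathcal L_D(h,h')=\Pr_D[h(x)\ne h'(x)]$. The two discrepancies of [17] are
$$\mathrm{disc}_{\mathcal Y}(D,D')=\sup_{h\in H}|\mathcal L_D(h)-\mathcal L_{D'}(h)|,\qquad \mathrm{disc}(D,D')=\sup_{h,h'\in H}|\mathcal L_D(h,h')-\mathcal L_{D'}(h,h')|.$$

In each round $t\le T$, the learner receives one labeled point $(x_t,y_t)\sim D_t$. For each $t\le T+1$, it also receives $n$ unlabeled points $u_{t,1},\dots,u_{t,n}$ from the input marginal of $D_t$. All draws are independent. The learner may be randomized and may return any classifier $\hat h$. Its excess error is $\mathcal L_{D_{T+1}}(\hat h)-\inf_{h\in H}\mathcal L_{D_{T+1}}(h)$.

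**Definition 1.** Let $\eta\ge0$ and $\boldsymbol\Delta=(\Delta_1,\dots,\Delta_T)$ with $0\le\Delta_1\le\dots\le\Delta_T$. A sequence $D_1,\dots,D_{T+1}$ is *$(\eta,\boldsymbol\Delta)$-admissible* if:

1. some $h^*\in H$ satisfies $\mathcal L_{D_t}(h^*)\le\eta$ for all $t\le T+1$;
2. for each $k$, at least $k$ rounds $t\le T$ satisfy $\mathrm{disc}(D_t,D_{T+1})\le\Delta_k$.

The first condition expresses that the target is close to a hypothesis. It implies
$$\mathrm{disc}_{\mathcal Y}(D_t,D_{T+1})\le \mathrm{disc}(D_t,D_{T+1})+2\eta. \tag{1}$$

**Definition 2.** The *minimax error* $\mathcal E_n(\eta,\boldsymbol\Delta)$ is the infimum of all $\epsilon$ such that some learner has excess error at most $\epsilon$, with probability at least $9/10$, on every admissible sequence. The learner may know $\eta$ and $\boldsymbol\Delta$. We write $\mathcal E_{\rm or}$ for the same quantity when the learner is also given all the input marginals, and hence the discrepancy of each round.

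We recall inequality (7) of [17], with the Rademacher complexity bounded by $O(\sqrt{d/k})$. At any fixed confidence level, empirical risk minimization (ERM) on a fixed set $I$ of $k$ rounds has excess error at most
$$\frac2k\sum_{t\in I}\mathrm{disc}_{\mathcal Y}(D_t,D_{T+1})+O\big(\sqrt{d/k}\big). \tag{2}$$
By (1), a learner that knows the discrepancies therefore achieves $O(G)$, where
$$G(\eta,\boldsymbol\Delta)=\eta+\min_{1\le k\le T}\big\{\Delta_k+\sqrt{d/k}\big\}.$$

The weighting algorithm of [17] trades $\bar\Delta=\sum_tw_t\,\mathrm{disc}(D_t,D_{T+1})$ against $\|\mathbf w\|_2$ over probability vectors $\mathbf w$. This leads to the same benchmark. Indeed, the $k$ rounds of discrepancy at most $2\bar\Delta$ carry weight at least $1/2$, so $\sqrt k\,\|\mathbf w\|_2\ge1/2$. When $\boldsymbol\Delta$ lists the true discrepancies, this gives $\Delta_k+\sqrt{d/k}\le2(\bar\Delta+\sqrt d\,\|\mathbf w\|_2)$.

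For $1\le k\le T$, define
$$A_j=\eta\Big(\frac Tk\Big)^{1/j},\qquad B_j=\Big(\frac d{k\binom nj}\Big)^{1/(j+1)},\qquad \rho_d(k)=\frac dk+\min_{0\le j\le n}\max\{A_{j+1},B_j\}.$$
We write $\rho_m$ when $d$ is replaced by $m$ throughout. The function $\rho_d$ is non-increasing in $k$. It satisfies $\rho_d(k)\ge\eta+d/k$, and $\rho_{\lambda d}\le\lambda\rho_d$ for $\lambda\ge1$. All constants below are absolute unless stated otherwise.

## 3 Lower bound

In this section, we prove a lower bound for every hypothesis set. We start from the usual distribution on a shattered set [7] and, as in [8], hide the relevant rounds among many misleading ones. The misleading rounds are chosen so that the labels are exactly uninformative unless several unlabeled points fall in a rare region. This is an instance of the moment-matching method used in property estimation [18, 19].

**Theorem 1.** *For all $T\ge1$, $n\ge0$, $\eta$ and $\boldsymbol\Delta$, with $c=1/24000$,*
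$$\mathcal E_n(\eta,\boldsymbol\Delta)\ \ge\ c\,\min\Big\{1,\ \min_{k}\{\Delta_k+\rho_d(k)\}\Big\}.$$
*This holds even if the learner is given the input marginal of $D_{T+1}$.*

*Proof.* Let $R$ be the outer minimum and let $\epsilon=R/3000$. Let $k\in\{0,\dots,T\}$ be the number of indices $i$ with $\Delta_i<R/2$.

*The distributions.* Let $z_0,\dots,z_{d-1}$ be shattered by $H$ and put $U=\{z_1,\dots,z_{d-1}\}$. Draw $\sigma$ uniformly from $\{-1,+1\}^{d-1}$. Choose $h^*\in H$ with $h^*(z_0)=+1$ and $h^*(z_l)=\sigma_l$ for $l\ge1$.

For $a\in[0,\epsilon]$ and $\tau\in\{-1,+1\}$, the distribution of *type* $(a,\tau)$ puts mass $1-a$ on $(z_0,+1)$ and mass $a/(d-1)$ on each $(z_l,\tau\sigma_l)$. The test distribution has type $(\epsilon,+1)$, so $h^*$ has zero test error. The types of rounds $1,\dots,T$ are drawn independently from a law $\nu$ that does not depend on $\sigma$.

Every round has discrepancy at most $\epsilon\le R/2$. The sequence is therefore admissible provided that $a\le\eta$ whenever $\tau=-1$, and that at least $k$ rounds have $a=\epsilon$. We will choose $\nu$ and an integer $j\in\{0,\dots,n+1\}$ so that the sequence is admissible with probability at least $7/8$ and
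$$\mathbb E_\nu\big[\tau\,a^{i+1}(1-a)^{n-i}\big]=0\quad\text{for }0\le i<j, \tag{3}$$
$$T\binom nj\,\mathbb E_\nu\big[a^{j+1}\big]\le d/8. \tag{4}$$
Here $\binom n{n+1}=0$.

*These properties suffice.* Consider an outcome of one round in which the labeled point is $(z_l,y)$ with $l\ge1$ and exactly $i$ unlabeled points lie in $U$. Given $\sigma$, its probability is
$$\mathbb E_\nu\Big[\Big(\frac a{d-1}\Big)^{i+1}(1-a)^{n-i}\ \frac{1+\tau\sigma_ly}2\Big].$$
This depends on $\sigma$ only through $\sigma_l$, and by (3) it does not depend on $\sigma$ at all if $i<j$. The probability of an outcome whose labeled point is $z_0$ does not depend on $\sigma$ either.

Call a round *informative* if its labeled point and at least $j$ of its unlabeled points lie in $U$. If no informative round has $x_t=z_l$, then $\sigma_l$ is uniform given the data. By a union bound and (4), the expected number of informative rounds is at most $d/8\le(d-1)/4$.

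The expected fraction of $U$ that the learner misclassifies is thus at least $3/8$. This fraction is then at least $1/8$ with probability at least $1/4$. Hence, with probability at least $1/8$, the sequence is admissible and the excess error is at least $\epsilon/8$. By averaging, some fixed admissible sequence gives excess error at least $\epsilon/8$ with probability at least $1/8$. Therefore $\mathcal E_n\ge\epsilon/8=cR$.

*Two simple cases.* If $k=0$, let $\nu$ be concentrated on $(0,+1)$. If $\epsilon\le\eta$, let $\nu$ be uniform on $(\epsilon,+1)$ and $(\epsilon,-1)$. In both cases the sequence is always admissible, and (3) and (4) hold with $j=n+1$.

*The main case.* Suppose that $k\ge1$ and $\epsilon>\eta$. By the definition of $k$, we have $\rho_d(k)>R/2$. Let $j$ be the least index in $\{0,\dots,n\}$ with $B_j\ge R/4$, and let $j=n+1$ if there is none.

Give the type $(\epsilon,+1)$ probability $\alpha=\min\{1,8k/T\}$. By the Chernoff bound, fewer than $k$ rounds have this type with probability at most $e^{-49k/16}<1/8$.

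If $j=0$, give the remaining probability to $(0,+1)$. Then (3) is vacuous. Since $d/k=B_0\ge R/4$, we have $T\alpha\epsilon\le8k\epsilon\le d/8$, which is (4).

Now let $j\ge1$. Both $d/k=B_0$ and $B_{j-1}$ are less than $R/4$, while $R/2<d/k+\max\{A_j,B_{j-1}\}$. Thus $A_j>R/4$, and in particular $\eta>0$.

Let $o_r=r\eta/j$ for $r=0,\dots,j$, and let $\ell_0,\dots,\ell_j$ be the Lagrange basis polynomials for these nodes. Put $o=\epsilon/(1-\epsilon)$, so that $\eta<o\le2\epsilon$. Then
$$\sum_{r=0}^j|\ell_r(o)|\le\sum_{r=0}^j\frac{(oj/\eta)^j}{r!\,(j-r)!}=\frac{(2oj/\eta)^j}{j!}\le\Big(\frac{11\epsilon}\eta\Big)^j .$$
For $r=1,\dots,j$, let $a_r=o_r/(1+o_r)\le\eta$. Give the type $(a_r,-\operatorname{sign}\ell_r(o))$ probability
$$\nu_r=\alpha\,|\ell_r(o)|\Big(\frac{1-\epsilon}{1-a_r}\Big)^{n+1}\le\alpha\,|\ell_r(o)|.$$
Both $\alpha$ and $\sum_r\nu_r$ are at most
$$\frac{8k}T\Big(\frac{11\epsilon}\eta\Big)^j=8\Big(\frac{11\epsilon}{A_j}\Big)^j\le\frac{8\cdot44}{3000}<\frac18.$$
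We can therefore give the remaining probability to $(0,+1)$.

Since $a^{i+1}(1-a)^{n-i}=(1-a)^{n+1}(a/(1-a))^{i+1}$, the left side of (3) equals
$$\alpha(1-\epsilon)^{n+1}\Big[o^{i+1}-\sum_{r=1}^j\ell_r(o)\,o_r^{i+1}\Big].$$
It vanishes for $i<j$, because interpolation is exact in degree at most $j$ and $o_0=0$.

Finally, (4) is trivial if $j=n+1$. For $j\le n$, its left side is at most
$$8k\binom nj\big(\epsilon^{j+1}+(11\epsilon)^j\eta\big)\le8k\binom nj(11\epsilon)^{j+1}=8d\Big(\frac{11\epsilon}{B_j}\Big)^{j+1}\le\frac d8.\qquad\square$$

The bound also holds in the deterministic scenario of [17], with one labeling function for all rounds, when the inputs have an additional coordinate that $H$ ignores. It suffices to set that coordinate to $t$ in round $t$. The supports become disjoint, so a single function gives all the labels. The discrepancies and the learner's information are unchanged.

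The proof gives a bound for $\mathcal E_{\rm or}$ as well. Define $R$ with $\eta+d/k$ in place of $\rho_d(k)$. Then $k=0$, or $\eta\ge R/4$, or $d/k\ge R/4$, so only the two simple cases and the case $j=0$ occur. In these cases, $\sigma_l$ remains uniform in the absence of an informative round at $z_l$, even when the value of $a$ in every round is revealed. Hence
$$\mathcal E_{\rm or}(\eta,\boldsymbol\Delta)\ge c\min\Big\{1,\ \eta+\min_k\{\Delta_k+d/k\}\Big\}. \tag{5}$$

## 4 Algorithm

The construction of the previous section indicates how unlabeled points should be used. To compare two hypotheses, the learner does not need to know whether a round resembles the test distribution. It needs rounds in which these two hypotheses disagree much more often than $h^*$ errs. Different pairs may rely on different rounds.

The algorithm has one parameter, an odd integer $m$.

1. Draw $\xi_1,\dots,\xi_T$ independently and uniformly from $(0,1)$. For $h,h'\in H$, call round $t$ *active* if $h(x_t)\ne h'(x_t)$, and give it the *score*
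$$\#\{i: h(u_{t,i})\ne h'(u_{t,i})\}+\xi_t.$$
2. If the pair has at least $m$ active rounds, the $m$ active rounds of highest score form its *jury*. Let $s(h,h')$ be the lowest score in the jury. The hypothesis that is correct on most of the jury's labeled points *defeats* the other. If there are fewer than $m$ active rounds, set $s(h,h')=0$, and neither hypothesis defeats the other.
3. Return a minimizer $\hat h\in H$ of
$$\Phi(h)=\max\big(\{0\}\cup\{s(h,h'):h'\text{ defeats }h\}\big).$$

The extrema exist because the scores take finitely many values. The last step is a tournament in the style of Birgé [5]. Restricting each comparison to a region of large disagreement appears in [1], where the restriction is applied to individual points. Here it is applied to rounds, whose disagreement is seen only through a binomial count.

The analysis uses the following form of the classical symmetrization lemma (compare [13]).

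**Lemma 1.** *Let $Z_1,\dots,Z_T$ be independent, and let $\mathcal C$ be a family of sets with at most $\Pi$ traces on any $2T$ points. Put $\hat\mu(C)=\sum_t1_{Z_t\in C}$, $\mu(C)=\mathbb E\,\hat\mu(C)$ and $\gamma=3\ln(2\Pi/\delta)$. With probability at least $1-\delta$, all $C\in\mathcal C$ satisfy*
$$\hat\mu(C)\le2\mu(C)+\gamma\qquad\text{and}\qquad\mu(C)\le2\hat\mu(C)+\gamma.$$

*Proof.* Let $\hat\mu'$ be computed from an independent copy $Z'_1,\dots,Z'_T$. By Jensen's inequality, both $\mathbb E\sup_Ce^{(\hat\mu(C)-2\mu(C))/3}$ and $\mathbb E\sup_Ce^{(\mu(C)-2\hat\mu(C))/3}$ are at most $\mathbb E\sup_Ce^{(\hat\mu(C)-2\hat\mu'(C))/3}$.

Exchange each $Z_t$ with $Z'_t$ independently with probability $1/2$. This preserves the joint law. Condition on the $2T$ points and bound the supremum by a sum over traces. For a fixed trace, the expectation over the exchanges is a product of factors equal to $1$, $e^{-1/3}$ or $(e^{1/3}+e^{-2/3})/2<1$. Both expectations are therefore at most $\Pi$, and Markov's inequality completes the proof. $\square$

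**Theorem 2.** *Let $\delta\in(0,1)$, $\Pi=2\min\{|H|,(2T(n+1)+1)^{d+1}\}$ and $\gamma=3\ln(2\Pi/\delta)$. Let $m$ be the least odd integer with $m\ge10\gamma$. On every $(\eta,\boldsymbol\Delta)$-admissible sequence, with probability at least $1-\delta$,*
$$\mathcal L_{D_{T+1}}(\hat h)\le\min_k\{\Delta_k+175\,\rho_m(k)\}.$$

Observe that the algorithm uses neither $\eta$, nor $\boldsymbol\Delta$, nor any point from $D_{T+1}$.

*Proof.* Since $\gamma>2$, we have $m\le11\gamma$. Let $\theta=32\eta$. We may assume that $\theta<1$, since otherwise the bound exceeds one. For $s\in[0,n+1]$, let
$$p(a,s)=\Pr[\mathrm{Bin}(n,a)+\xi\ge s],$$
where $\xi$ is an independent uniform variable on $(0,1)$. This function is non-decreasing in $a$ and non-increasing in $s$. In $s$, it interpolates linearly between the values $p(a,i)=\Pr[\mathrm{Bin}(n,a)\ge i]$ at the integers. Let $s_0$ be the least $s\in[0,n+1]$ such that $T\eta\,p(\theta,s)\le\gamma$.

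*Reliability of the juries.* Let $Z_t$ consist of the data of round $t$ and $\xi_t$. Fix $h\in H$ and put $a_t(h)=\mathcal L_{D_t}(h,h^*)$. Let $V(h,s)$ be the set of outcomes of a round that are active for $(h,h^*)$ with score at least $s$. Let $W(h,s)$ be the subset on which $h^*$ misclassifies the labeled point.

Within a round, the score is independent of the labeled point. Separating the rounds with $a_t(h)\le\theta$ from the others, we obtain
$$\mu(V(h,s))=\sum_ta_t(h)\,p(a_t(h),s),$$
$$\mu(W(h,s))\le\sum_t\eta\,p(a_t(h),s)\le T\eta\,p(\theta,s)+\frac{\mu(V(h,s))}{32}.$$

Call $h$ *far* if $\mu(V(h,s_0))>3m$. If $h$ is far, choose $s_h>s_0$ with $\mu(V(h,s_h))=3m$, which is possible by continuity. Otherwise put $s_h=s_0$. These thresholds do not depend on the sample. In both cases, $\mu(W(h,s_h))\le\gamma+3m/32$.

We apply Lemma 1 to the sets $V(h,s_h)$ and $W(h,s_h)$, $h\in H$. Their traces on $2T$ outcomes are determined by the values of $h$ at $2T(n+1)$ inputs and the position of $s_h$ among $2T$ scores. By Sauer's lemma, there are at most $\Pi$ traces. With probability at least $1-\delta$, we thus have
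$$\hat\mu(W(h,s_h))\le3\gamma+\tfrac3{16}m<\tfrac m2\quad\text{for all }h, \tag{6}$$
$$\hat\mu(V(h,s_h))\ge\tfrac12(3m-\gamma)\ge m\quad\text{for all far }h. \tag{7}$$

Assume that this event holds. By (7), every far $h$ has $s(h,h^*)\ge s_h>s_0$. Consequently, whether or not $h$ is far, $s(h,h^*)>s_0$ implies that the whole jury lies in $V(h,s_h)$. By (6), $h^*$ then defeats $h$.

It follows that $\Phi(h^*)\le s_0$, whereas $\Phi(h)>s_0$ for every far $h$. Hence $\hat h$ is not far.

*The test error.* Fix $k$ and $j\in\{0,\dots,n\}$. Let $a=\mathcal L_{D_{T+1}}(\hat h,h^*)-\Delta_k$, and assume that $a>0$. At least $k$ rounds have $a_t(\hat h)\ge a$. Since $\hat h$ is not far,
$$k\,a\,p(a,s_0)\le3m. \tag{8}$$

We use three facts about binomial tails. First, $p(\theta,i)\le\binom ni\theta^i$ by the union bound. Second, $p(a,\lfloor na\rfloor)\ge1/2$ [11]. Third,
$$p(a,i)\ge\binom ni\Big(\frac a{2e}\Big)^i\qquad\text{for all integers }i\text{ with }\lfloor na\rfloor\le i\le n+1. \tag{9}$$
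Inequality (9) is trivial for $i=0$ and $i=n+1$. For the other values, $a'=\min\{a,i/n\}$ is at least $a/2$, and
$$p(a,i)\ge\binom ni(a')^i(1-i/n)^{n-i}\ge\binom ni(a'/e)^i.$$

Let $i=\max\{j,\lfloor na\rfloor\}$. In the rest of the proof, $B_j$ is defined with $m$ in place of $d$.

Suppose first that $s_0\le i$. Then (8) gives $ka\,p(a,i)\le3m$. If $i=\lfloor na\rfloor$, this yields $a\le6m/k$. Otherwise $i=j$, and (9) yields $a^{j+1}\le3(2e)^jB_j^{j+1}$, so that $a\le2eB_j$.

Suppose next that $s_0>i$. Then $s_0>0$, so $T\eta\,p(\theta,s_0)=\gamma$. If $a\le2e\theta$, then $a\le64e\,A_{j+1}$. Otherwise, the first fact and (9) give $p(a,s)\ge(a/(2e\theta))^jp(\theta,s)$ at every integer $s\ge i$, and hence at $s_0$ by interpolation. Substituting in (8), we obtain
$$ka\Big(\frac a{64e\eta}\Big)^j\frac\gamma{T\eta}\le33\gamma,$$
which again implies $a\le64e\,A_{j+1}$.

Since $64e<174$ and $j$ is arbitrary, $a\le174\rho_m(k)$. Adding $\mathcal L_{D_{T+1}}(h^*)\le\eta\le\rho_m(k)$ completes the proof. $\square$

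**Corollary 1.** *If $\ln|H|=O(d)$, then*
$$\mathcal E_n\asymp\min\Big\{1,\ \min_k\{\Delta_k+\rho_d(k)\}\Big\},\qquad \mathcal E_{\rm or}\asymp\min\Big\{1,\ \eta+\min_k\{\Delta_k+d/k\}\Big\}.$$
*For any $H$ of VC-dimension $d$, the first relation holds within a factor $O(\ln(2T(n+1)))$.*

*Proof.* For $\mathcal E_n$, combine Theorems 1 and 2. For $\mathcal E_{\rm or}$, combine (5) with Theorem 2 applied to the $k$ closest rounds alone, with $n=0$. $\square$

The algorithm extends to the $L_q$ losses considered in [17], for finite $H$ and with labels and predictions in $[0,1]$. Attach an independent uniform mark $\omega\in(0,1)$ to each sample point, and say that $h$ and $h'$ disagree at $x$ if $\omega<|h(x)-h'(x)|^q$. Each round of a jury votes for the hypothesis with the smaller loss, with ties broken by a fixed order on $H$.

A vote for $h$ against $h^*$ implies $|h(x)-h^*(x)|^q\le2^q|h^*(x)-y|^q$. A round is therefore active and casts such a vote with probability at most $2^q\eta$. The same proof, with $2^q\eta$ in place of $\eta$, gives $\mathcal L_{D_{T+1}}(\hat h,h^*)\le\min_k\{\Delta_k+174\cdot2^q\rho_m(k)\}$.

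## 5 Unlabeled sample complexity

In this section, we determine how many unlabeled points replace knowledge of the discrepancies. Let $n^*(K,T)$ be the least $n$ such that
$$\mathcal E_n(\eta,\boldsymbol\Delta)\le K\,G(\eta,\boldsymbol\Delta)\qquad\text{for all }\eta\text{ and }\boldsymbol\Delta.$$

We first record a convenient form of Theorem 1. Let $\boldsymbol\Delta^{k}$ be the profile whose first $k$ entries are zero and whose other entries are one. For all $n,j\ge1$,
$$\mathcal E_n(\eta,\boldsymbol\Delta^k)\ge c\,\min\Big\{1,\ A_j,\ \Big(\frac d{kn^j}\Big)^{1/(j+1)}\Big\}. \tag{10}$$
Indeed, the sequence $\tilde B_i=n^{-1}(nd/k)^{1/(i+1)}$ is monotone in $i$, starts at $d/k$, and satisfies $\tilde B_i\le B_i$. Thus $\max\{d/k,B_i\}\ge\tilde B_j$ for $j\le i\le n$, while $A_{i+1}\ge A_j$ for $i<j$. This gives $\rho_d(k)\ge\min\{A_j,\tilde B_j\}$.

**Theorem 3.** *There is an absolute constant $C$ such that, for every $H$ of VC-dimension $2\le d<\infty$, every $K>C$ and all $T\ge T_0(d,K)$,*
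$$\sqrt T\,e^{-\sqrt{\ln(CK)\ln T}}\ \le\ n^*(K,T)\ \le\ \sqrt T\,e^{-\sqrt{\ln(K/C)\ln T}}.$$

*Proof.* Throughout, $T$ is large in terms of $d$ and $K$.

*Lower bound.* Let
$$\lambda=\frac{4K}c,\qquad j=\Big\lceil\sqrt{\ln T/\ln\lambda}\,\Big\rceil,\qquad k=\lfloor T/\lambda^j\rfloor,\qquad\eta=\sqrt{d/k}.$$
Since $\lambda^j=T^{o(1)}$, we have $k\ge T/(2\lambda^j)$ and $\lambda\eta\le1$. Moreover, $G(\eta,\boldsymbol\Delta^k)\le2\eta$ and $A_j\ge\lambda\eta$. The third term in (10) is at least $\lambda\eta$ whenever $n\le\lambda^{-(j+1)/j}\eta^{-(j-1)/j}$. This threshold is at least
$$\frac{\sqrt T}{\lambda^2\sqrt{2d}}\exp\Big(-\frac{\ln T}{2j}-\frac{j-1}2\ln\lambda\Big)\ \ge\ \frac{\sqrt T\,e^{-\sqrt{\ln\lambda\ln T}}}{\lambda^2\sqrt{2d}}\ \ge\ \sqrt T\,e^{-\sqrt{\ln(2\lambda)\ln T}}.$$
For every $n\ge1$ up to the last value, (10) gives $\mathcal E_n\ge c\lambda\eta>KG$. The same holds for $n=0$, since $\mathcal E_n$ is non-increasing in $n$.

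*Upper bound.* Fix $\lambda\ge e^3$ and let $n=\lfloor\sqrt T\,e^{-\sqrt{\ln(\lambda/e^2)\ln T}}\rfloor$. We will show that $\mathcal E_n=O(\lambda G)$. Taking $\lambda$ to be a small constant multiple of $K$ then proves the claim.

We may take $\boldsymbol\Delta$ to be the sorted list of the true discrepancies, since this only decreases $G$. Let $k$ attain $g=\min_k\{\Delta_k+\sqrt{d/k}\}$. Apply Theorem 2 with $\delta=1/30$, so that $m=O(d\ln T)$, and define $B_j$ with $m$ in place of $d$.

Let $j\ge0$ be the integer with $\lambda^j\le T/k<\lambda^{j+1}$. Then $j\le\ln T\le n$ and $A_{j+1}\le\lambda\eta$. If $j=0$, then $B_j=m/k$. If $j\ge1$, we use $j\le e^{j/2}$, $k\le T/\lambda^j$ and the arithmetic-geometric mean inequality to obtain
$$mj\,k^{\frac{j-1}{2j}}\le m\sqrt{\lambda T}\exp\Big(-\frac{\ln T}{2j}-\frac j2\ln\frac\lambda e\Big)\le m\sqrt{\lambda T}\,e^{-\sqrt{\ln(\lambda/e)\ln T}}\le n.$$
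Consequently, $B_j^{j+1}\le(m/k)(j/n)^j\le k^{-(j+1)/2}$. In both cases,
$$\rho_m(k)\le\frac{2m}k+\lambda\eta+\frac1{\sqrt k}. \tag{11}$$
If $g\le2/\ln T$, then $m/k=O(\sqrt{d/k})$, and the algorithm of Section 4 has error $O(\lambda G)$.

For larger $g$, coarse estimates of the discrepancies suffice. By the VC inequality, with probability at least $29/30$, all the discrepancies computed from the unlabeled samples are within $\zeta=O(\sqrt{d\ln T/n})\le1/(2\ln T)$ of their true values. Let $\hat g$ be the resulting estimate of $g$, attained at $\hat k$. Then $|\hat g-g|\le\zeta$.

If $\hat g\le1/\ln T$, the learner runs the algorithm of Section 4, and the preceding bound applies. Otherwise it runs ERM on the $\hat k$ rounds of smallest estimated discrepancy. These rounds are selected independently of the labeled points. By (1) and (2), with probability at least $29/30$ the excess error is $O(\eta+\hat g+\zeta)$. This is $O(G)$ because $\zeta\le\hat g/2$. The three failure probabilities sum to $1/10$. $\square$

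The benchmark $G$ contains the rate $\sqrt{d/k}$ of [17]. By Corollary 1, a learner that knows the discrepancies can attain the faster rate $d/k$. The next result gives the cost of competing with that learner.

**Corollary 2.** *If $\ln|H|=O(d)$ and $T\ge d$, then*
$$\sup_{\eta,\boldsymbol\Delta}\ \frac{\mathcal E_n(\eta,\boldsymbol\Delta)}{\mathcal E_{\rm or}(\eta,\boldsymbol\Delta)}\ \asymp\ \begin{cases}\sqrt{T/d}&\text{if }n=0,\\[2pt] 1+\big(T/(dn)\big)^{1/3}&\text{if }n\ge1.\end{cases}$$

*Proof.* For the upper bound, fix $k$ and put $b=\eta+d/k$. By Corollary 1, it suffices to bound $\min\{1,\rho_d(k)\}/b$. If $n=0$, then $\rho_d(k)\le2bT/k$ and $1\le bk/d$, so this ratio is at most $\sqrt{2T/d}$.

If $n\ge1$, let $\lambda=1+(T/(dn))^{1/3}$, and choose the integer $j\ge0$ with $(2\lambda)^j\le T/k<(2\lambda)^{j+1}$. Then $A_{j+1}\le2\lambda b$ and $b\ge d/k\ge2^j\lambda^{j-3}/n$. If $j>n$, then $j\ge2$, and it follows that $\lambda b\ge1$. If $j=0$, then $B_j\le b$. If $1\le j\le n$, then $j/n\le b\lambda^{3-j}$ and
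$$B_j^{j+1}\le b\,(j/n)^j\le b^{j+1}\lambda^{j(3-j)}\le(\lambda b)^{j+1}.$$
In every case, the ratio is at most $3\lambda$.

For the lower bound, take $\eta=d/k$ and the profile $\boldsymbol\Delta^k$, so that $\mathcal E_{\rm or}=O(\eta)$. If $n=0$, choose $k=\lceil\sqrt{dT}\rceil$. Then $\rho_d(k)\ge dT/k^2\ge1/4$ and $\eta\le\sqrt{d/T}$.

If $1\le n\le T/d$, let $\lambda=(T/(dn))^{1/3}$ and $k=\lceil T/\lambda\rceil$. Then $T/k\ge\lambda/2$ and $\eta\le1/(n\lambda^2)$, so all three terms of (10) with $j=1$ are at least $\lambda\eta/2$. If $n>T/d$, it suffices to note that $\mathcal E_n\ge\mathcal E_{\rm or}$. $\square$

## 6 Role of the common hypothesis

The argument of [17] uses the closeness of the target to $H$ only through the inequality $\mathrm{disc}_{\mathcal Y}\le\mathrm{disc}$ or its approximate form (1). In this section, we show that under this inequality alone an error of order $\sqrt{d/n}$ is unavoidable. The proof uses the standard second-moment bound for mixtures [10].

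**Theorem 4.** *Let $T\ge16$ and let $d\ge10\ln T$ be an integer. There is a set $H$ of $2^d+1$ hypotheses with the following property. For every $n\ge0$ and every learner, there is a sequence of distributions such that:*

1. *$\mathrm{disc}_{\mathcal Y}(D_t,D_{T+1})\le\mathrm{disc}(D_t,D_{T+1})$ for all $t$;*
2. *some $h\in H$ has zero error on $D_{T+1}$, and $D_t=D_{T+1}$ for at least $T/4$ rounds $t\le T$;*
3. *with probability at least $1/4$, the excess error is at least $\epsilon=\min\{1/3,\sqrt{d/(24(n+1))}\}$.*

*Proof.* Let $\mathcal X=\{z\}\cup\mathbb F_2^d$. For $v\in\mathbb F_2^d$, let $h_v(z)=+1$ and $h_v(u)=(-1)^{\langle v,u\rangle}$. The set $H$ consists of these functions and the function equal to $-1$ at $z$ and to $+1$ elsewhere.

Let $Q$ put mass $\epsilon$ on $z$ and spread the rest uniformly on $\mathbb F_2^d$. Points of $\mathbb F_2^d$ are always labeled $+1$. Draw a uniform sign $\sigma$. The test distribution has marginal $Q$ and labels $z$ by $\sigma$, so some hypothesis has zero test error.

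Independently for each round, let $D_t=D_{T+1}$ with probability $1/2$. Otherwise, draw $v\ne0$ uniformly, label $z$ by $-\sigma$, and use the marginal
$$Q_v(z)=\epsilon,\qquad Q_v(u)=2^{-d}\big(1-\epsilon+2\epsilon\sigma h_v(u)\big).$$

In a round of the second kind, the mass of $\{h_v\ne h_0\}$ differs from its test mass by $-\sigma\epsilon$, so the discrepancy is at least $\epsilon$. The loss of $h_v$ changes by $\sigma\epsilon$ at $z$ and by $-\sigma\epsilon$ elsewhere. The loss of every other hypothesis changes only at $z$, by $\pm\epsilon$. Thus the $\mathcal Y$-discrepancy equals $\epsilon$, which gives the first property.

Let $M$ be the average of $Q_v^{\otimes(n+1)}$ over $v\ne0$. Orthogonality of the characters gives
$$\sum_x\frac{Q_v(x)Q_{v'}(x)}{Q(x)}=1+\frac{4\epsilon^2}{1-\epsilon}1_{v=v'}.$$
Since $\epsilon\le1/3$, it follows that
$$\chi^2\big(M\,\|\,Q^{\otimes(n+1)}\big)\le\frac{e^{6\epsilon^2(n+1)}}{2^d-1}\le\frac{e^{d/4}}{2^d-1}\le2T^{-4}.$$
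The total variation distance between these two laws is therefore at most $T^{-2}$.

Replacing every $Q_v$ by $Q$ thus changes the law of all the data, given $\sigma$, by at most $1/T$ in total variation. After this replacement, the data are independent of $\sigma$. Hence the learner mislabels $z$ with probability at least $1/2-1/T$.

By Hoeffding's inequality, the second property fails with probability at most $e^{-T/8}$. Since $1/2-1/16-e^{-2}>1/4$, averaging gives the required sequence. $\square$

On these sequences, a learner that knows the discrepancies has error $O(\sqrt{d/T})$ by (2). Guaranteeing an error of at most $K\sqrt{d/T}<1/3$ without that knowledge requires $n+1\ge T/(24K^2)$. The linear sample size of [17] is therefore necessary under the inequality that its analysis uses.

The two assumptions can be compared on this same hypothesis set, with $d=\lceil10\ln T\rceil$. Here $m=O(d)$, and the derivation of (11) still applies. Under Definition 1, the algorithm of Section 4 then attains $O(G)$ with $\sqrt T\,e^{-\Omega(\sqrt{\log T})}$ unlabeled points per round.

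## 7 Conclusion

We determined the trade-off between unlabeled data and accuracy in the drifting PAC scenario with a target close to the hypothesis set. The requirement of $n\gg T$ unlabeled points per round in [17] can be lowered to $\sqrt T\,e^{-\Theta(\sqrt{\log T})}$, and no further. The gain comes from selecting rounds separately for each pair of hypotheses, and it relies on one hypothesis being accurate in all rounds.

Three questions remain. Our algorithm compares all pairs of hypotheses, and we make no claim of computational efficiency. For general VC classes, a logarithmic factor separates the bounds of Corollary 1. Finally, our lower bounds use sequences in arbitrary order, as the drifting PAC scenario allows. Fewer unlabeled points may suffice when consecutive distributions are also known to be very close.
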